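# The Optimal Complexity of Empirical Minimax Excess Risk Optimization, and Faster Group DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical Group Distributionally Robust Optimization (GDRO) and empirical Minimax Excess Risk Optimization (MERO) on $m$ groups of sizes $n_1,\dots,n_m$, with total $N$ and mean $\bar n$. For smooth losses with convex group risks, Yu et al. (2024) solve both problems with $\tilde O(N+m\sqrt{\bar n}/\varepsilon)$ computations. Under the same assumptions, we prove that the query complexity of empirical MERO is
$$\tilde\Theta\Big(\sum_{i=1}^m\min\big\{\varepsilon^{-2},\ n_i+n_i^{3/4}\varepsilon^{-1/2}\big\}\Big)$$
for all group sizes and accuracies. For convex losses the exponent $3/4$ becomes $1/2$. The upper bound comes from a primal-dual method that accelerates each group on its own time scale. In any Bregman setup it solves both problems with $\tilde O(N+m\bar n^{3/4}/\sqrt\varepsilon+m/\varepsilon)$ computations, and with $\tilde O(N+m/\varepsilon)$ for convex losses. We also show that MERO is strictly harder than GDRO, by a factor of $\sqrt m$ for convex losses at high accuracy.

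## 1 Introduction

GDRO fits one model that performs well on each of several populations (Sagawa et al., 2020). Given losses $\ell_{ij}$ and a convex domain $\mathcal W$, its empirical version is
$$\min_{w\in\mathcal W}\ \max_{i\in[m]}\ R_i(w),\qquad R_i(w)=\frac1{n_i}\sum_{j=1}^{n_i}\ell_{ij}(w).\tag{1}$$
One noisy group can dominate this maximum. MERO (Agarwal and Zhang, 2022; Zhang et al., 2024) therefore measures each group against its own unknown optimum:
$$\min_{w\in\mathcal W}\ \max_{i\in[m]}\ \big(R_i(w)-R_i^*\big),\qquad R_i^*=\min_{w\in\mathcal W}R_i(w).\tag{2}$$

The algorithms ALEG and ALEM of Yu et al. (2024) solve (1) and (2) with $\tilde O(N+m\sqrt{\bar n}/\varepsilon)$ computations, where we have made the first data pass explicit. Their work raises two questions. Is this rate optimal? Are the two problems equally hard? Both answers are negative.

In this overview the Lipschitz, smoothness and domain constants are fixed. Put $p=3/4$ when only the risks are convex, as in Yu et al., and $p=1/2$ when every loss is convex.

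1. **The complexity of empirical MERO.** We show that $\tilde\Theta(\sum_i\min\{\varepsilon^{-2},n_i+n_i^p/\sqrt\varepsilon\})$ first-order queries are necessary and sufficient (Theorems 5.1 and 6.1). The lower bound holds for all randomized algorithms.
2. **Running time.** Both problems can be solved with $\tilde O(N+m\bar n^p/\sqrt\varepsilon+m/\varepsilon)$ computations in total (Corollary 4.2, Theorem 5.1). Up to logarithms, this is never worse than ALEG and ALEM, and it saves a factor $\sqrt{\bar n}$ once $\varepsilon\le\bar n^{-2p}$. For convex losses it is nearly linear in the data down to accuracy $1/\bar n$.
3. **A separation.** For convex losses, empirical GDRO takes $\tilde\Theta(N+\sum_in_i^{2/3}\varepsilon^{-1/3}+\sqrt{N/\varepsilon})$ queries for every list of group sizes. For equal sizes and high accuracy, MERO is $\sqrt m$ times harder (Corollary 6.3).

For MERO with equal group sizes, our running time is also optimal when $\varepsilon\ge\bar n^{-2p}$. Outside this range we can remove the term $m/\varepsilon$ only on high-dimensional Euclidean balls with $m\le\bar n$.

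## 2 Related Work

### 2.1 Group Distributionally Robust Optimization

For bounded losses, stochastic mirror descent solves population GDRO with $\tilde O(m/\varepsilon^2)$ samples (Nemirovski et al., 2009), which is nearly optimal (Soma et al., 2022). Zhang et al. (2024) obtain the same rate for MERO. We use their two-stage reduction. These bounds do not benefit from a finite data set.

### 2.2 Empirical GDRO and Empirical MERO

ALEG combines the variance-reduced mirror prox method of Alacaoglu and Malitsky (2022) with one sample per group and step. For convex losses in Euclidean space, Carmon and Hausler (2022) obtain $\tilde O(N\varepsilon^{-2/3}+N^{3/4}/\varepsilon)$ by ball acceleration. For singleton groups, Carmon et al. (2021, 2024) give the lower bound $\Omega(m\varepsilon^{-1/3}+\sqrt{m/\varepsilon})$ and the upper bound $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$. Lan and Zhang (2023) use $O(\varepsilon^{-1/2})$ full passes. Gharehmohammadlou and Boob (2026) study variance reduction for finite-sum constraints.

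### 2.3 Finite-Sum Optimization

For one group, the rates $\tilde O(n+n^p/\sqrt\varepsilon)$ are attained by Allen-Zhu (2017, 2018). Woodworth and Srebro (2016) prove the lower bound for $p=1/2$. Zhou and Gu (2019) prove it for $p=3/4$ under average smoothness and for linear-span methods. Peng et al. (2026) handle individual smoothness for nonconvex stationarity. For MERO we need a different statement: *estimating the optimal value* is hard, for individually smooth losses and arbitrary algorithms.

### 2.4 Complexity Comparisons

**Table 1.** Bounds for equal sizes $n\le\varepsilon^{-2}$, without logarithms. A star marks a bound that we prove optimal.

| Method | Losses | GDRO | MERO |
|---|---|---|---|
| Stochastic approximation | bounded | $m/\varepsilon^2$ | $m/\varepsilon^2$ |
| Carmon and Hausler | convex | $N\varepsilon^{-2/3}+N^{3/4}/\varepsilon$ | |
| ALEG, ALEM | general | $N+m\sqrt n/\varepsilon$ | same |
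| Ours, computations | general | $N+mn^{3/4}/\sqrt\varepsilon+m/\varepsilon$ | same |
| Ours, computations | convex | $N+m/\varepsilon$ | same |
| Ours, queries | general | $N+mn^{4/5}\varepsilon^{-2/5}+N^{3/4}/\sqrt\varepsilon$ | $N+mn^{3/4}/\sqrt\varepsilon$ ★ |
| Ours, queries | convex | $N+mn^{2/3}\varepsilon^{-1/3}+\sqrt{N/\varepsilon}$ ★ | $N+m\sqrt{n/\varepsilon}$ ★ |

For convex losses our running time is at most that of Carmon and Hausler when $m\le\bar n^3$. With smaller groups, ball acceleration can run faster, although it does not use fewer queries.

## 3 Preliminaries

### 3.1 Notations

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $\Delta_m$ be the simplex. Write $R=(R_1,\dots,R_m)$ and $F=\max_iR_i$. The duality gap of $(x,q)\in\mathcal W\times\Delta_m$ is
$$\operatorname{gap}(x,q)=F(x)-\min_{w\in\mathcal W}\langle q,R(w)\rangle\ \ge\ F(x)-\min_{\mathcal W}F .$$
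For MERO, replace $R_i$ by $R_i-R_i^*$.

A *query* returns $\ell_{ij}(w)$ and $\nabla\ell_{ij}(w)$ for one pair $(i,j)$ and one $w\in\mathcal W$. A *computation* is a query, an elementary vector operation, or a mirror step on $\mathcal W$. We count $d$ scalar operations as one computation.

### 3.2 Assumptions and Bregman Setup

**Assumption 3.1.** The set $\mathcal W$ is compact and convex. It carries a distance-generating function $\psi$ that is $1$-strongly convex for $\|\cdot\|$.

Let $B$ be the Bregman divergence of $\psi$, let $w_0=\arg\min_{\mathcal W}\psi$, and put $D^2=8(\max_{\mathcal W}\psi-\min_{\mathcal W}\psi)$. Then $B(w,w_0)\le D^2$ and $\|w-w'\|\le D$ on $\mathcal W$.

**Assumption 3.2.** On $\mathcal W$, every $\ell_{ij}$ is $L$-smooth with $\|\nabla\ell_{ij}\|_*\le G$, and every $R_i$ is convex.

These are the assumptions of Yu et al. We call this the *general case* and set $p=3/4$. In the *convex case*, every $\ell_{ij}$ is also convex and $L$-smooth on $\mathbb R^d$, and $p=1/2$. For $0<\varepsilon\le GD$, put
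$$\kappa=LD^2/\varepsilon,\qquad\gamma=G^2D^2/\varepsilon^2 .$$
Tildes hide factors polylogarithmic in $N$, $2+\kappa$ and $2+\gamma$.

## 4 Algorithm for Empirical GDRO

The algorithm plays a repeated game between the model and the group weights. It has three ingredients.

**One clock per group.** Group $i$ splits the run into $K_i$ blocks. Within a block it uses a contracted surrogate of its risk, with smoothness $L/K_i$. Such surrogates appear in Doikov and Nesterov (2020) and Carmon et al. (2024). Here $K_i$ may differ between groups, so large groups are scanned less often.

**Damping at every time scale.** MPVR (Alacaoglu and Malitsky, 2022) and ALEG pull the iterate toward the previous epoch. We apply this pull at all dyadic epoch lengths at once, at a cost that is additive over the scales. Related mechanisms appear in gradient sliding (Lan, 2016) and its multi-timescale version (Zhang and Jaillet, 2025).

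**Charging variance to the groups.** Each group's reward is reduced in proportion to its sampling variance. This cancels the variance in the model's regret, however quickly the weights change. The update is a Prod step (Cesa-Bianchi et al., 2007) with a second-order correction in the spirit of Steinhardt and Liang (2014). For convex losses the charge is repaid by the slack in Jensen's inequality, much as in Allen-Zhu (2017).

### 4.1 Our Algorithm

The algorithm runs in phases. A phase receives $(x_0,q_0)$ and a target $\beta\le GD$, and takes $T=2^J$ steps with
$$\Lambda=J+3+2\ln m,\qquad\eta=\frac{\Lambda D^2}{\beta T},\qquad\alpha=\frac\eta{D^2}.$$
Its iterates are $y_1,\dots,y_T$. We put $y_t=w_0$ for $t\le0$ and
$$x_t=\frac{Tx_0+y_1+\dots+y_t}{T+t}.$$
The *blocks of length $2^l$* are the integer intervals $(k2^l,(k+1)2^l]$. Let $I_l(t)$ be the block of length $2^l$ just before the one containing $t$. The damping term is
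$$\mathcal B_t(y)=\sum_{l=0}^J4^{-l}\sum_{s\in I_l(t)}B(y,y_s).$$

**Anchored groups.** An anchored group $i$ has a power of two $K_i$. Put $b_i=T/K_i$ and $\lambda_i=L/K_i$. For $t$ in the block $(r,r+b_i]$, let $\tau=b_i/(T+r+b_i)$ and
$$f_{tij}(y)=\frac{\ell_{ij}((1-\tau)x_r+\tau y)-(1-\tau)\ell_{ij}(x_r)}{\tau}.$$
Since $\tau\le1/K_i$, this function is $\lambda_i$-smooth. Its gradient on $\mathcal W$ has norm at most $G$.

The *anchor* $\hat y_{t,i}$ is $y_r$ when $t=r+1$. Otherwise it is the mean of $y_{r+1},\dots,y_{r+k}$, where $k$ is the largest power of two with $k<t-r$. Let $a_{tij}$ be the linearization of $f_{tij}$ at the anchor, and put $\rho_{t,i}=\|y_t-\hat y_{t,i}\|$.

**Plain groups.** A group whose value $R_i(w_0)$ is known may instead be plain, and is then never scanned. We put $f_{tij}=\ell_{ij}$, $a_{tij}\equiv\ell_{ij}(w_0)$ and $\rho_{t,i}=D$.

**Residuals.** Let $f_{t,i}$ and $a_{t,i}$ be the averages over $j$, and let $f_t,a_t$ be the corresponding $m$-vectors. Define
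$$h_{tij}=(f_{tij}-a_{tij})(y_t),\qquad d_{tij}=\nabla(f_{tij}-a_{tij})(y_t).$$
The scales $\sigma_{tij}$ and sampling probabilities $\pi_i$ are as follows.

| Group | $\sigma_{tij}$ | $\pi_i$ |
|---|---|---|
| anchored, general case | $\lambda_i\rho_{t,i}$ | $4\eta\lambda_i+288\eta^2\lambda_i^2b_i$ |
| anchored, convex case | $\lVert d_{tij}\rVert_*$ | $48\eta\lambda_i$ |
| plain | $G$ | $12\eta^2G^2T/D^2$ |

We take $T$ to be the least power of two with $T\ge\max_iK_i$, $\eta\le D/(2G)$ and $\max_i\pi_i\le1$.

> **Algorithm 1.** Start with $x_0=w_0$, $\beta=GD$, and $q_0$ the point mass on a maximizer of $R_i(w_0)$. While $2\beta>\varepsilon$, run the following phase.
>
> Let $\omega_0\in\Delta_m$ be uniform and $\xi_0=0$. For $t=1,\dots,T$:
>
> 1. Recompute $a_{t,i}$ for each group whose block or anchor has changed. Set $\tilde g_t=\sum_i\omega_{t-1,i}\nabla a_{t,i}$.
> 2. Set $y_t=\arg\min_{y\in\mathcal W}\{\eta\langle\tilde g_t+\xi_{t-1},y\rangle+\mathcal B_t(y)\}$.
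> 3. Define $q_t\in\Delta_m$ by $q_{t,i}\propto\omega_{t-1,i}\exp(\alpha a_{t,i}(y_t))$.
> 4. Draw $i\sim q_t$ and a uniform $j\in[n_i]$. With probability $\pi_i$ set $\hat d_t=d_{tij}/\pi_i$, and otherwise set $\hat d_t=0$. Put $g_t=\sum_kq_{t,k}\nabla a_{t,k}+\hat d_t$ and $\xi_t=g_t-\tilde g_t$.
> 5. Draw one uniform number in $[0,1]$. For each $i$ for which it is below $\pi'_{t,i}=\pi_i\rho_{t,i}^2/D^2$, draw a uniform $j$ and set $\hat v_{t,i}=(h_{tij}-4\eta\sigma_{tij}^2/\pi_i)/\pi'_{t,i}$. Set $\hat v_{t,i}=0$ for the other groups.
> 6. Define $\omega_t\in\Delta_m$ by $\omega_{t,i}\propto q_{t,i}(1+\alpha\hat v_{t,i})$.
>
> With $\bar q=\frac1T\sum_{t=1}^Tq_t$, replace $(x_0,q_0,\beta)$ by $(x_T,\frac12(q_0+\bar q),\frac34\beta)$. After the last phase, return $(x_0,q_0)$.

Step 2 is an optimistic update (Rakhlin and Sridharan, 2013). It is a single mirror step once we maintain block sums of $\nabla\psi(y_s)$.

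### 4.2 Theoretical Guarantee

For an anchored group, put $s_i=K_i+\kappa^2/K_i^3$ in the general case and $s_i=K_i+\kappa/K_i$ in the convex case. For a plain group, put $s_i=\gamma$. The proofs are in Appendix A.

**Theorem 4.1.** *Algorithm 1 returns a pair with $\mathbb E\operatorname{gap}\le\varepsilon$. Its expected number of queries is*
$$\tilde O\Big(\sum_{i\text{ anchored}}\Big(n_iK_i+\frac{s_i}{K_i}\Big)+\sum_{i\text{ plain}}\gamma+\max_is_i\Big).$$
*Its expected number of computations obeys the same bound plus $\tilde O(m\sqrt\gamma+m\max_is_i)$.*

**Corollary 4.2 (running time).** *Empirical GDRO can be solved with*
$$\tilde O\big(N+m\bar n^{\,p}\sqrt\kappa+m\sqrt\gamma\big)$$
*expected computations. The last term can be dropped in the Euclidean setup on a ball centered at the origin, provided $m\le\bar n$ and $d\ge m(1+\sqrt{\gamma/\kappa})$.*

**Corollary 4.3 (queries).** *Empirical GDRO can be solved with the following expected numbers of queries:*
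$$\tilde O\Big(N+\kappa^{2/5}\sum_in_i^{4/5}+N^{3/4}\sqrt\kappa\Big)\quad\text{in the general case},$$
$$\tilde O\Big(N+\kappa^{1/3}\sum_in_i^{2/3}+\sqrt{N\kappa}\Big)\quad\text{in the convex case}.$$

## 5 Algorithm for Empirical MERO

Problem (2) is unchanged when constants are added to the losses. We therefore replace $\ell_{ij}$ by $\ell_{ij}-\ell_{ij}(w_0)$, which doubles the cost of a query. Now $R_i(w_0)=0$ is known, so any group may be plain.

**Stage 1: Estimating the minimal risks.** Run Algorithm 1 on each group alone, $O(\ln 2m)$ times, with accuracy $\varepsilon/16$. Estimate the risk of each output to within $\varepsilon/8$, by a full pass or by sampling, whichever is cheaper. Let $\hat R_i^*$ be the smallest estimate for group $i$.

**Stage 2: Solving the shifted problem.** Run Algorithm 1 on the losses $\ell_{ij}-\hat R_i^*$ with accuracy $\varepsilon/10$.

Define
$$\mathcal Q(n)=\min\{\gamma,\ n+n^p\sqrt\kappa\}.$$

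**Theorem 5.1.** *With probability at least $2/3$, the two stages return a pair with duality gap at most $\varepsilon$ for (2). One choice of parameters uses $\tilde O(\sum_i\mathcal Q(n_i))$ expected queries. Another uses*
$$\tilde O\big(\min\{m\gamma,\ N+m\bar n^{\,p}\sqrt\kappa+m\sqrt\gamma\}\big)$$
*expected computations. The term $m\sqrt\gamma$ can be dropped under the conditions of Corollary 4.2.*

**Remark 5.2.** The individual sizes matter. Take convex losses, one group of size $n$, another $\sqrt n$ singleton groups, and $\kappa=n$. Both problems then take $\tilde O(n)$ queries. Replacing each $n_i$ by $\bar n$ would give $n^{7/6}$ for GDRO and $n^{5/4}$ for MERO.

## 6 Lower Bounds

Let $m\ge2$, $LD\le G$ and $\varepsilon\le c_0GD$, where $c_0>0$ is a small absolute constant. If $LD>G$, the results apply with $L$ replaced by $G/D$.

Call a randomized algorithm *correct* if, on every admissible instance, it returns an $\varepsilon$-optimal $w$ with probability at least $2/3$. It need not return dual weights. Our hard instances are Euclidean and have very large dimension, so the results concern dimension-free guarantees. The proofs are in Appendix C.

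**Theorem 6.1.** *In both cases and for all $n_1,\dots,n_m$, every correct algorithm for empirical MERO makes $\Omega(\sum_i\mathcal Q(n_i))$ expected queries on some instance.*

**Theorem 6.2.** *In the convex case and for all $n_1,\dots,n_m$, every correct algorithm for empirical GDRO makes*
$$\Omega\Big(\frac{N+\kappa^{1/3}\sum_in_i^{2/3}+\sqrt{N\kappa}}{\ln 2N}\Big)$$
*expected queries on some instance.*

Substituting equal sizes into these bounds and into Corollary 4.3 and Theorem 5.1 gives the separation.

**Corollary 6.3.** *Let $n_i=n$ and $\kappa\ge m^3n$. In the convex case, the query complexities of GDRO and MERO are $\tilde\Theta(\sqrt{mn\kappa})$ and $\tilde\Theta(m\sqrt{n\kappa})$. In the general case they are $\tilde O((mn)^{3/4}\sqrt\kappa)$ and $\tilde\Theta(mn^{3/4}\sqrt\kappa)$.*

## 7 Conclusion

Up to logarithms, empirical MERO needs as many queries as estimating the $m$ minimal risks separately, and no more. Empirical GDRO can be polynomially cheaper. Both can be solved faster than by ALEG and ALEM under the same assumptions. We have not determined whether the term $m/\varepsilon$ can be removed from the running time on general domains, or whether the general-case GDRO bound of Corollary 4.3 is tight.

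## A Analysis for Empirical GDRO

### A.1 Preparations

Fix a phase. Let $\mathbb E_t$ denote expectation given everything before the sampling in step $t$. Define
$$\Sigma=\sum_{t=1}^T\mathcal B_t(y_t),\qquad P_{t,i}=\frac\eta{\pi_in_i}\sum_j\sigma_{tij}^2,\qquad \mathrm{KL}_t=\mathrm{KL}(q_t\,\|\,\omega_{t-1}).$$
Convexity of $R_i$ shows that $f_{t,i}$ is convex and that $f_{t,i}\le R_i$ on $\mathcal W$. For every type of group,
$$\|d_{tij}\|_*\le\sigma_{tij},\qquad|h_{tij}|\le\sigma_{tij}\rho_{t,i},\qquad\eta\sigma_{tij}/\pi_i\le\rho_{t,i}/4.\tag{3}$$
For anchored groups in the general case, (3) follows from smoothness. In the convex case we also use $0\le h_{tij}\le\langle d_{tij},y_t-\hat y_{t,i}\rangle$. For plain groups we use the Lipschitz bound and $\eta G/\pi_i=\beta/(12\Lambda G)\le D/4$.

**Lemma A.1.** *Let $b$ be a power of two, and let $\bar z_k$ be the mean of $z_1,\dots,z_k$. For $t\ge2$ put $\hat z_t=\bar z_k$, where $k$ is the largest power of two below $t$. If $f$ is convex and $f(z)+f(z')-2f(\frac{z+z'}2)\ge\Gamma(z,z')$ for all $z,z'$, then*
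$$\sum_{t=2}^b\Gamma(z_t,\hat z_t)\le\sum_{t=1}^bf(z_t)-bf(\bar z_b).$$

*Proof.* For a power of two $k<b$, Jensen's inequality gives
$$\sum_{k<t\le2k}\Gamma(z_t,\bar z_k)\le\sum_{k<t\le2k}f(z_t)+kf(\bar z_k)-2kf(\bar z_{2k}).$$
Sum over $k=1,2,4,\dots,b/2$. ∎

For a $1$-strongly convex $f$ we may take $\Gamma=\frac14\|z-z'\|^2$. For $f$ convex and $\lambda$-smooth on $\mathbb R^d$ we may take $\Gamma=\frac1{4\lambda}\|\nabla f(z)-\nabla f(z')\|_*^2$. To see the latter, let $c$ be the midpoint, and add the standard inequality
$$f(z)\ge f(c)+\langle\nabla f(c),z-c\rangle+\tfrac1{2\lambda}\|\nabla f(z)-\nabla f(c)\|_*^2$$
to the same inequality for $z'$.

**Lemma A.2.** *Every anchored group satisfies $\sum_t\rho_{t,i}^2\le6b_i\Sigma$. Every group satisfies*
$$\sum_t\big(f_{t,i}(y_t)-12P_{t,i}\big)\ge T\big(2R_i(x_T)-R_i(x_0)\big)-\frac{D^2+\Sigma/4}\eta.\tag{4}$$

*Proof.* Write $b_i=2^l$. On each block of this length, apply Lemma A.1 to $b_i^{-1}\sum_{s\in I_l(t)}B(\cdot,y_s)$. This function is nonnegative, $1$-strongly convex, and at most $b_i\mathcal B_t$. Hence the steps that are not first in their block contribute at most $4b_i\Sigma$ to $\sum_t\rho_{t,i}^2$. The first steps contribute at most $\sum_t\|y_t-y_{t-1}\|^2\le2\Sigma$, by the term $l=0$ of $\mathcal B_t$. This proves the first claim.

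For a plain group, $12\sum_tP_{t,i}=D^2/\eta$, and (4) follows from Jensen's inequality.

For an anchored group, let $\bar y$ be the mean iterate on the block $(r,r+b_i]$. Then $x_{r+b_i}=(1-\tau)x_r+\tau\bar y$, so
$$b_if_{t,i}(\bar y)=(T+r+b_i)R_i(x_{r+b_i})-(T+r)R_i(x_r).\tag{5}$$
Summed over the blocks, (5) equals $T(2R_i(x_T)-R_i(x_0))$.

In the general case, (4) follows from (5), Jensen's inequality, and
$$12\sum_tP_{t,i}\le\frac{72\eta\lambda_i^2b_i\Sigma}{\pi_i}\le\frac\Sigma{4\eta}.$$

In the convex case, $12P_{t,i}$ is the average over $j$ of $\|d_{tij}\|_*^2/(4\lambda_i)$. Apply Lemma A.1 to each $f_{tij}$ and average over $j$. Within a block, the sum of $12P_{t,i}$ over all steps but the first is then at most $\sum_tf_{t,i}(y_t)-b_if_{t,i}(\bar y)$. The first steps of all blocks contribute at most
$$\frac{\lambda_i}4\sum_t\|y_t-y_{t-1}\|^2\le\frac{\lambda_i\Sigma}2\le\frac\Sigma{4\eta},$$
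because $48\eta\lambda_i\le1$. Together with (5), this gives (4). ∎

### A.2 Regret of the Two Players

**Lemma A.3.**
$$\mathbb E\max_{w\in\mathcal W}\sum_t\langle q_t,f_t(y_t)-R(w)\rangle\le\frac{(J+2)D^2-\frac12\mathbb E\Sigma}\eta+\mathbb E\sum_t\big(4\eta G^2\mathrm{KL}_t+4\langle q_t,P_t\rangle\big).$$

*Proof.* Optimality of $y_t$ and the three-point identity give
$$\eta\langle\tilde g_t+\xi_{t-1},y_t-w\rangle\le\sum_l4^{-l}\sum_{s\in I_l(t)}\big(B(w,y_s)-B(w,y_t)\big)-\mathcal B_t(y_t).$$
Sum the term of level $l$ over one block of length $2^l$. The result is the mean of $B(w,y_s)$ over the previous block, minus its mean over this block. Each level therefore telescopes, and
$$\eta\sum_t\langle\tilde g_t+\xi_{t-1},y_t-w\rangle\le(J+1)D^2-B(w,y_T)-\Sigma.$$
Since $g_t=\tilde g_t+\xi_t$,
$$\sum_t\langle g_t,y_t-w\rangle=\sum_t\langle\tilde g_t+\xi_{t-1},y_t-w\rangle+\sum_{t<T}\langle\xi_t,y_t-y_{t+1}\rangle+\langle\xi_T,y_T-w\rangle.$$
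Using $\eta\langle\xi,y-y'\rangle\le\eta^2\|\xi\|_*^2+\frac12B(y',y)$, we obtain for every $w$
$$\sum_t\langle g_t,y_t-w\rangle\le\frac{(J+1)D^2-\Sigma/2}\eta+\eta\sum_t\|\xi_t\|_*^2.\tag{6}$$
Pinsker's inequality gives $\|\xi_t\|_*^2\le4G^2\mathrm{KL}_t+2\|\hat d_t\|_*^2$. By (3), $\eta\,\mathbb E_t\|\hat d_t\|_*^2\le\langle q_t,P_t\rangle$.

Next put $\zeta_t=\mathbb E_t\hat d_t-\hat d_t$. Following Nemirovski et al. (2009, Lemma 6.1), run mirror descent on $\zeta_1,\zeta_2,\dots$ with step $\eta$, starting from $z_1=w_0$. Its iterates satisfy
$$\sum_t\langle\zeta_t,z_t-w\rangle\le \frac{D^2}\eta+\frac\eta2\sum_t\|\zeta_t\|_*^2\qquad\text{for all }w\in\mathcal W.$$
Also $\mathbb E_t\langle\zeta_t,y_t-z_t\rangle=0$ and $\mathbb E_t\|\zeta_t\|_*^2\le4\mathbb E_t\|\hat d_t\|_*^2$. Hence
$$\mathbb E\max_w\sum_t\langle\zeta_t,y_t-w\rangle\le\frac{D^2}\eta+2\,\mathbb E\sum_t\langle q_t,P_t\rangle.\tag{7}$$
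Finally, $g_t+\zeta_t=\sum_iq_{t,i}\nabla f_{t,i}(y_t)$. Add (6) and (7), and use that $f_{t,i}$ is convex and at most $R_i$. ∎

**Lemma A.4.**
$$\mathbb E\max_i\sum_t\big(f_{t,i}(y_t)-12P_{t,i}\big)\le\frac{2\ln m}\alpha+\mathbb E\sum_t\Big(\langle q_t,f_t(y_t)-4P_t\rangle-\frac{\mathrm{KL}_t}\alpha\Big).$$

*Proof.* By (3), the numerator of $\hat v_{t,i}$ has absolute value at most $2\sigma_{tij}\rho_{t,i}$. In particular it vanishes when $\pi'_{t,i}=0$. It follows that
$$\alpha|\hat v_{t,i}|\le\tfrac12,\qquad\alpha\,\mathbb E_t\hat v_{t,i}^2\le4P_{t,i},\qquad v_{t,i}:=\mathbb E_t\hat v_{t,i}=f_{t,i}(y_t)-a_{t,i}(y_t)-4P_{t,i}.$$
The logarithm of the normalizer in step 3 equals $\alpha\langle q_t,a_t(y_t)\rangle-\mathrm{KL}_t$. In step 6 it is at most $\alpha\langle q_t,\hat v_t\rangle$. Since $\omega_{T,i}\le1$, for every $i$
$$\sum_t\big(\alpha a_{t,i}(y_t)+\ln(1+\alpha\hat v_{t,i})\big)\le\ln m+\sum_t\big(\alpha\langle q_t,a_t(y_t)+\hat v_t\rangle-\mathrm{KL}_t\big).\tag{8}$$
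For $|z|\le\frac12$ we have $(1+z)^{-1}\le1-z+2z^2$. Therefore $\mathbb E_t(1+\alpha\hat v_{t,i})^{-1}\le\exp(-\alpha(v_{t,i}-8P_{t,i}))$. So the variable
$$M_i=\sum_t\big(\alpha(v_{t,i}-8P_{t,i})-\ln(1+\alpha\hat v_{t,i})\big)$$
satisfies $\mathbb Ee^{M_i}\le1$, and $\mathbb E\max_iM_i\le\ln m$. Add $M_i$ to (8), maximize over $i$, take expectations and divide by $\alpha$. ∎

### A.3 Convergence and Complexity

*Proof of Theorem 4.1.* Add Lemmas A.3 and A.4. The terms $\langle q_t,P_t\rangle$ cancel. The coefficient of $\mathrm{KL}_t$ is nonpositive because $\eta\le D/(2G)$. Put
$$X=2F(x_T)-F(x_0)-\min_w\langle\bar q,R(w)\rangle .$$
Applying (4) and dividing by $T$ gives
$$\mathbb EX+\frac{\mathbb E\Sigma}{4\eta T}\le\frac{\Lambda D^2}{\eta T}=\beta.\tag{9}$$

We claim that $\mathbb E\operatorname{gap}(x_0,q_0)\le2\beta$ at the start of each phase. Initially the gap is at most $GD$. The function $q\mapsto\min_w\langle q,R(w)\rangle$ is concave, so the gap after a phase is at most $\frac12(\operatorname{gap}(x_0,q_0)+X)$. By (9), its expectation is at most $\frac32\beta$. This proves the claim and the stated accuracy.

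We also have $X\ge\min_{\mathcal W} F-F(x_0)\ge-\operatorname{gap}(x_0,q_0)$. So (9) gives
$$\mathbb E\Sigma\le12\Lambda D^2.\tag{10}$$

There are $O(\ln2\gamma)$ phases, each with $\beta>\varepsilon/2$. Substituting $\eta$ gives $T\pi_i=O(\Lambda^2s_i)$. In the general case this uses $\kappa/K_i\le s_i$, which follows from the AM–GM inequality. Thus $T=\tilde O(\sqrt\gamma+\max_is_i)$. In one phase, the queries are as follows.

- Step 1 scans an anchored group at most $J+1$ times per block, for $\tilde O(n_iK_i)$ queries.
- Step 4 uses $O(T\max_i\pi_i)$ expected queries.
- Step 5 uses $O(T\pi_i)$ expected queries for a plain group. For an anchored group, Lemma A.2 and (10) give $\mathbb E\sum_t\pi'_{t,i}\le72\Lambda\pi_ib_i=\tilde O(s_i/K_i)$.

Each query needs $O(1)$ computations to process, and each step needs $O(m+J)$ more. ∎

In the remaining proofs, each $K_i$ is rounded up to a power of two.

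*Proof of Corollary 4.2.* Anchor all groups with the common value $K=\max\{1,\bar n^{p-1}\sqrt\kappa\}$. Then $s_i=O(1+\bar n^p\sqrt\kappa)$ and $NK=O(N+m\bar n^p\sqrt\kappa)$, which gives the first claim.

Now let $\mathcal W$ be a Euclidean ball centered at the origin. The algorithm's vectors are the $m$ gradients $\nabla a_{t,i}$ and $O(J)$ others: iterates, the common anchor, $\xi_t$ and running sums. Projection is a rescaling. So a step without queries only forms linear combinations of these vectors, with coefficients determined by inner products. Given their Gram matrix, such a step takes $\tilde O(m^2)$ scalar operations on coefficients.

At a step with queries, we form the $O(J)$ other vectors explicitly and update their Gram entries, using $\tilde O(m)$ computations. All groups share $\pi_i$, $\pi'_{t,i}$ and the random number in step 5. Hence there are $\tilde O(K+s_i)$ such steps in expectation. The Gram matrix of the $m$ gradients changes only during a scan, where it costs $m^2\le N$ computations. Finally, the assumption on $d$ makes $\tilde O(m^2T)$ scalar operations at most $\tilde O(m+m\bar n^p\sqrt\kappa)$ computations. ∎

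*Proof of Corollary 4.3.* Apply Theorem 4.1 with all groups anchored. In the general case take $K_i=\max\{1,(\kappa^2/n_i)^{1/5},\sqrt\kappa/N^{1/4}\}$. In the convex case take $K_i=\max\{1,(\kappa/n_i)^{1/3},\sqrt{\kappa/N}\}$. ∎

## B Analysis for Empirical MERO

*Proof of Theorem 5.1.* By Markov's inequality, each run in Stage 1 is $\varepsilon/8$-optimal with probability at least $1/2$. The normalized losses lie in $[-GD,GD]$, so by Hoeffding's inequality $O(\gamma\ln2m)$ samples suffice for each risk estimate. With probability at least $0.9$, we obtain $|\hat R_i^*-R_i^*|\le\varepsilon/4$ for all $i$.

With probability at least $0.8$, Stage 2 has gap at most $\varepsilon/2$ for the shifted problem. Changing each risk by at most $\varepsilon/4$ changes the gap by at most $\varepsilon/2$. This proves the accuracy claim.

For the query bound, make group $i$ plain if $\mathcal Q(n_i)=\gamma$. Otherwise anchor it with $K_i=\max\{1,n_i^{p-1}\sqrt\kappa\}$, so that $n_iK_i+s_i=O(\mathcal Q(n_i))$. Theorem 4.1 then bounds both stages.

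For the computation bound, making all groups plain costs $\tilde O(m\gamma)$. Alternatively, use Corollary 4.2 in both stages, together with $\sum_in_i^p\le m\bar n^p$. ∎

## C Proofs of the Lower Bounds

We take $\psi=\frac12\|\cdot\|_2^2$. Rescaling the variable preserves $\kappa$ and $\gamma$, so we may fix $D$ to be any convenient constant.

### C.1 A Chain of Random Isometries

Fix integers $n,H\ge1$, a number $\theta\in(0,1]$, and a large integer $d_0$. For $k=1,\dots,H$, let $U_k=[U_{k1},\dots,U_{kn}]$ be independent Haar orthogonal matrices of order $d_0n^k$, each split into $n$ column blocks of equal width. The matrix $A_k=n^{-1/2}\sum_jU_{kj}$ is an isometric embedding. Fix a unit vector $u_0\in\mathbb R^{d_0}$ and put $u_k=A_ku_{k-1}$.

The variable is $x=(x_1,\dots,x_H)$ with $x_k\in\mathbb R^{d_0n^k}$. We set $x_0=\theta u_0$, a constant. Let
$$\mathcal E(x)=\sum_{k=1}^H\|x_k-A_kx_{k-1}\|^2.$$
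For $j\in[n]$, define
$$c_j(x)=\sum_k\|U_{kj}^\top x_k-n^{-1/2}x_{k-1}\|^2\qquad\text{(convex case)},$$
$$c_j(x)=\sum_k\Big(\frac{\|x_k\|^2+\|x_{k-1}\|^2}{\sqrt n}-2\langle x_k,U_{kj}x_{k-1}\rangle\Big)\qquad\text{(general case)}.$$
In both cases $\frac1n\sum_jc_j=\nu\mathcal E$ with $\nu=n^{2p-2}$, and this average is convex. As a quadratic form in $(x_0,x)$, each $c_j$ is bounded in absolute value by $4\|(x_0,x)\|^2$. It is therefore $8$-smooth, with gradient norm at most $8\sqrt2$ when $\|x\|\le1$.

We have $\mathcal E(0)=\theta^2$, and $\mathcal E$ vanishes at $x_k=\theta u_k$. With $z_k=\langle u_k,x_k\rangle$,
$$\mathcal E(x)\ge\sum_{k=1}^H(z_k-z_{k-1})^2,\qquad z_0=\theta.\tag{11}$$

The next proof tracks overlaps with hidden directions, an idea also used by Simchowitz et al. (2018).

**Lemma C.1.** *For $d_0$ large enough, every algorithm making at most $nH/200$ queries to $c_1,\dots,c_n$ in the unit ball satisfies $\mathbb E\max z_H^2\le70^{-H}$, where the maximum is over its queries.*

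*Proof.* Let $Q=\lfloor nH/200\rfloor$. We use a stronger oracle. It maintains subspaces $V_{kj}\subseteq\mathbb R^{d_0n^{k-1}}$, initially zero, and discloses the restriction of $U_k$ to $V_k=V_{k1}\times\dots\times V_{kn}$. On the query $(j,x)$ it acts in two parts:

1. For every $k$, it adds $x_{k-1}$ to $V_{kj}$.
2. For every $k$, it discloses $U_k^\top x_k$ and adds $U_{kj'}^\top x_k$ to $V_{kj'}$ for all $j'$.

These disclosures determine $c_j(x)$ and $\nabla c_j(x)$, and $\dim V_{kj}\le2Q$ throughout. Each disclosure is the image or preimage of a vector determined by the history. By induction and invariance of Haar measure, the following holds after each part. Given the history, the matrices $U_k$ are independent, and each is uniform among orthogonal matrices with the disclosed restriction to $V_k$.

Write $\Pi_V$ for orthogonal projection onto $V$. Put $\delta=1/(d_0-2Q)$ and $\tilde u_k=n^{-1/2}(u_{k-1},\dots,u_{k-1})$, so that $u_k=U_k\tilde u_k$. Define $\Phi_0=1$ and
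$$\Phi_k=\|\Pi_{V_k}\tilde u_k\|^2=\frac1n\sum_j\|\Pi_{V_{kj}}u_{k-1}\|^2 .$$

Part 1 raises $\Phi_k$ by $\langle v,u_{k-1}\rangle^2/n$, where $v$ is the new unit direction of $V_{kj}$, if there is one. This direction is determined before the query is answered. For $k\ge2$, condition on the history before the query and on $U_1,\dots,U_{k-2}$. Then $u_{k-1}$ is the sum of a fixed vector of squared norm $\Phi_{k-1}$ and a random vector of norm at most one. The latter is rotation invariant in a subspace of dimension at least $1/\delta$. Hence $\mathbb E\langle v,u_{k-1}\rangle^2\le\mathbb E\Phi_{k-1}+\delta$. For $k=1$ this bound is trivial.

In part 2, the component of $U_k^\top x_k$ orthogonal to $V_k$ is rotation invariant in $V_k^\perp$ and conditionally independent of $u_{k-1}$. Any new direction of $V_{kj'}$ is thus uniform in $V_{kj'}^\perp$. So $\Phi_k$ rises by at most $\delta$ in expectation.

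Let $\varphi_k(r)$ be the value of $\mathbb E\Phi_k$ after $r$ queries. For $k\ge1$ we have shown
$$\varphi_k(r+1)\le\varphi_k(r)+\frac{\varphi_{k-1}(r)}n+2\delta,\qquad\varphi_k(0)=0.$$
As $d_0\to\infty$, this gives $\varphi_H(Q)\le\binom QHn^{-H}+o(1)\le(e/200)^H+o(1)$. Finally, after part 2 we have $U_H^\top x_H\in V_H$. Therefore $z_H^2=\langle\tilde u_H,U_H^\top x_H\rangle^2\le\Phi_H$, and $\Phi_H$ never decreases. ∎

### C.2 Hardness of Estimating a Minimal Risk

In this subsection and the next, $D^2=12$ and $G_0=G/4$. The *drop* of a list of losses with average $C$ is $C(0)-\min_{\|x\|\le1}C(x)$.

**Lemma C.2.** *For every $n$ there are numbers $\mu\ge0$ and $g\ge5\varepsilon$, and distributions $\mathcal P_0,\mathcal P_1$ on lists of $n$ losses, with the following properties.*

- *The losses are $L$-smooth, have gradient norm at most $G_0$ on the unit ball, and satisfy the convexity requirement of the case considered.*
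- *The drop is at most $\mu$ under $\mathcal P_0$, and equals $\mu+g$ under $\mathcal P_1$.*
- *For any test making at most $c\,\mathcal Q(n)$ queries in the unit ball, the acceptance probabilities under $\mathcal P_0$ and $\mathcal P_1$ differ by at most $0.1$. Here $c>0$ is an absolute constant.*

*Proof.* Put $H=\lfloor\sqrt{L\nu/(800\varepsilon)}\rfloor$.

*Case $H\ge1$.* Use the chain with $\theta=H^{-1/2}$, so that its minimizer has norm one. Under $\mathcal P_1$ the losses are $\frac L{20}c_j$. Under $\mathcal P_0$ they are
$$\frac L{20}\Big(c_j+\nu\,(z_H-\theta/2)_+^2\Big).$$
The smoothness and gradient bounds hold because $L\sqrt{12}\le G$.

The two averages agree at $0$. The minimum is $0$ under $\mathcal P_1$. Under $\mathcal P_0$, (11) and the Cauchy–Schwarz inequality show that it is at least
$$\frac{L\nu}{20}\cdot\frac{\theta^2}{4(H+1)}\ \ge\ g:=\frac{L\nu}{160H^2}\ \ge\ 5\varepsilon .$$
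Take $\mu=L\nu\theta^2/20-g$. With the same matrices, the two oracles agree until a query has $z_H>\theta/2$. By Lemma C.1, this happens within $nH/200$ queries with probability at most $4H\cdot70^{-H}<0.1$. Moreover $nH=\Omega(n+n^p\sqrt\kappa)$.

*Case $H=0$.* Now $n^p\sqrt\kappa=O(n)$, so a budget of order $\min\{n,\gamma\}$ suffices. If $n=1$, use the losses $0$ and $G_0x_1$, with a budget below one.

Otherwise put $k=\lfloor n/2\rfloor$ and $r=\lceil3n\varepsilon/G_0\rceil$, so that $r\le k$. Take $2k$ losses $\pm G_0x_1$ in random order, and a zero loss if $n$ is odd. The number of plus signs is $k$ under $\mathcal P_0$ and $k+r$ under $\mathcal P_1$. The drops are $\mu=0$ and $g=2rG_0/n\ge6\varepsilon$.

Suppose that fewer than $k/2$ signs have been seen. Under $\mathcal P_0$, the next sign is positive with probability in $[\frac14,\frac34]$. Under $\mathcal P_1$ this probability differs by at most $r/k$. Each query thus adds $O(r^2/k^2)=O(n^{-2}+\gamma^{-1})$ to the KL divergence between the transcripts. Pinsker's inequality finishes the proof. ∎

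### C.3 Proof of Theorem 6.1

Assume that group $1$ is a smallest group, so that $\sum_{i\ge2}\mathcal Q(n_i)\ge\frac12\sum_i\mathcal Q(n_i)$. Use the domain
$$\mathcal W=\{(x,s,t):\ \|x\|\le s\le1,\ -1\le t\le\tfrac12\},$$
for which $D^2=12$. Every loss of group $1$ is $\phi(w)=2G_0(s+t)$. Its excess risk is $2G_0+\phi(w)$.

For $i\ge2$, draw a list independently from one of the two distributions of Lemma C.2 for size $n_i$, with parameters $\mu_i,g_i$. Pad the lists to a common dimension. Since a drop is at most $G_0$, we have $\mu_i+g_i\le G_0$. To every loss of group $i$ add
$$-(G_0-\mu_i)s-2G_0t .$$
The resulting instance is admissible. Two facts follow.

- The risk $R_i$ is minimized with $s=1$ and $t=\frac12$. So the excess risk at the origin is $2G_0-\mu_i$ plus the drop.
- Since $\|x\|\le s$, we have $R_i(w)\ge R_i(0)-\phi(w)$, with equality when $s=0$.

If all lists come from $\mathcal P_0$, the MERO objective at the origin is $2G_0$. Looking at group $1$, every $\varepsilon$-optimal point has $\phi\le\varepsilon$.

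Suppose instead that list $i$ alone comes from $\mathcal P_1$. At $(0,0,g_i/(4G_0))$ the objective is $2G_0+g_i/2$. Group $i$ has excess risk at least $2G_0+g_i-\phi(w)$ everywhere. So every $\varepsilon$-optimal point has $\phi\ge g_i/2-\varepsilon>\varepsilon$.

Let $Q_i=c\,\mathcal Q(n_i)$. Suppose that a correct algorithm makes at most $\frac1{10}\sum_{i\ge2}Q_i$ expected queries when all lists come from $\mathcal P_0$. Then some group $i\ge2$ receives more than $Q_i$ queries with probability at most $0.1$.

We test list $i$ by drawing the other lists from $\mathcal P_0$ and simulating the algorithm. Accept if the algorithm tries to exceed $Q_i$ queries to group $i$, or returns a point with $\phi>\varepsilon$. This test accepts with probability at most $\frac13+0.1$ under $\mathcal P_0$, and at least $\frac23$ under $\mathcal P_1$. That contradicts Lemma C.2. ∎

### C.4 Proof of Theorem 6.2

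Let $\mathcal W$ be the unit ball, so that $D=2$ and $G\ge2L$. We treat the three terms separately.

**The term $N$.** Give a smallest group the losses $Gw_1$, and all other groups the losses $-Gw_1$. Every $\varepsilon$-optimal point has $|w_1|\le\varepsilon/G$. Now choose uniformly one of the at least $N/2$ losses outside the smallest group. Add $2n_iG$ to it, where $i$ is its group. Every $\varepsilon$-optimal point then has $w_1\ge1-\varepsilon/G$. An algorithm with at most $N/10$ expected queries on the first instance touches the chosen loss with probability at most $1/5$. It cannot be correct on both instances.

**The term $\sqrt{N\kappa}$.** Put $H=\lfloor\sqrt{L/(81N\varepsilon)}\rfloor$. If $H<400\ln2N$, the previous bound suffices. Otherwise give each group its own coordinates and an independent convex chain, with losses $\frac L{20}c_j$ and $\theta_i^2=n_i/(NH)$. The joint minimizer has norm one, so the optimal value is $0$.

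By (11), a point with $z_H\le\theta_i/2$ in chain $i$ has $R_i\ge L/(80NH^2)>\varepsilon$. Suppose the algorithm makes at most $NH/4000$ expected queries. Then some group $i$ receives at most $n_iH/400$ queries with probability at least $0.9$. Count the output as one more query to this group. By Lemma C.1, the success probability is at most $0.1+4NH\cdot70^{-H}<2/3$.

**The middle term.** We adapt the hidden chain of Carmon et al. (2021). Split the groups into $O(\ln2N)$ classes, each with sizes in an interval $[n,2n)$. It suffices to prove the bound $\Omega(P(\kappa/n)^{1/3})$ for a class containing $P$ losses. Put $H=\lfloor(L/(65n\varepsilon))^{1/3}\rfloor$. If $H=0$, the bound $\Omega(N)$ suffices.

Otherwise draw uniformly random orthonormal vectors $u_1,\dots,u_H\in\mathbb R^d$. Put $z_k=\langle u_k,w\rangle$, $z_0=H^{-1/2}$ and $\delta=H^{-3/2}/8$. Assign each *link*
$$\frac L8(z_{k-1}-z_k-2\delta)_+^2,\qquad k=1,\dots,H,$$
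to an independent uniform *owner* among the $P$ losses. Each loss is the sum of the links it owns. The instance is admissible and has optimal value $0$. If $z_H\le\delta$, then $z_{k-1}-z_k-2\delta\ge H^{-3/2}/2$ for some $k$, so $F\ge L/(64nH^3)>\varepsilon$.

Consider an idealized oracle that answers using revealed links only. It reveals link $k$ and the vector $u_k$ at the first query to its owner made after link $k-1$ was revealed. Stop the algorithm after at most $Q=PH/100$ queries.

In the idealized run, each unrevealed vector is conditionally uniform on a sphere in a subspace of dimension at least $d-H$. By Chebyshev's inequality, all unrevealed coordinates of all queries and of the output are at most $\delta$ in absolute value, except with probability $(Q+1)H/(\delta^2(d-H))$. This is below $0.01$ for large $d$. Outside this event, the true and idealized runs coincide.

Given the past, each link is revealed within $P/50$ queries of its predecessor with probability at most $1/50$. Revealing all links within $Q$ queries requires this for at least half of them, which has probability at most $1/25$ by Markov's inequality. An algorithm with at most $Q/10$ expected queries therefore succeeds with probability at most $0.1+0.01+0.04<2/3$. ∎
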